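# Is Uniform Data Allocation Globally Optimal for Meta-learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner with a fixed budget of labels must divide them among its training tasks. For MAML on mixed linear regression in dimension $p$, Cioba et al. (2022) showed that, at small learning rates, an approximation of the test loss has a unique minimum among uniform allocations, with task size proportional to $p$. Is a uniform allocation optimal for the exact loss, against all other allocations? What happens at other learning rates? We show that: 1) In every dimension and at every learning rate, a uniform allocation is optimal among all allocations, with any number of tasks, up to a relative error inversely proportional to the budget; 2) For large budgets it is exactly optimal, apart from ties and indivisible budgets; 3) The linear law fails at an explicit critical learning rate, where the optimal task size drops from order $p$ to $p^{2/3}$ and then to $\sqrt p$; 4) Noisier tasks need more data when trained separately only if the learning rate is small, and never need less when trained jointly with easy tasks. The main tool is a lower bound on the exact loss that holds however unbalanced the allocation is.

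## 1 Introduction

Meta-learning uses many related tasks to prepare a model for a new one. When labels are costly, one must choose how many tasks to collect and how many labels to give to each. Cioba et al. (2022) studied this choice for one-step MAML (Finn et al. 2017) on mixed linear regression in dimension $p$. Their main result, their Theorem 3, states that the optimal number of data points per task is a constant multiple of $p$ that does not depend on the budget.

That theorem has four restrictions. It compares only allocations in which all tasks have the same size. It minimizes a truncated expansion of the loss. It takes the dimension, the task size and the number of tasks to be of the same order, so that the budget $b$ is of order $p^2$. Finally, it assumes a sufficiently small learning rate.

We remove all four restrictions, in the same model. Our contributions are:

- We bound the exact test loss from below for every underparameterized allocation. We also determine it, with a non-asymptotic error bound, when no single task dominates (Section 4, Theorems 1 and 2).
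- We solve the allocation problem jointly over the number of tasks and their individual sizes. A uniform allocation is optimal up to a relative error $O(b_0/b)$, where $b_0$ is explicit and of order $p$. For large budgets we identify the exact optimum (Section 5.1, Theorem 3).
- We compute the optimal task size in high dimension for every nonzero learning rate. It grows as $p$, $p^{3/4}$, $p^{2/3}$ or $p^{1/2}$, with explicit constants and phase boundaries (Section 5.2, Theorem 4).
- We determine how label noise moves the optimum, in both separate and joint training (Section 6).

## 2 Related Work

The closest work is Cioba et al. (2022), which builds on the loss calculation of Bernacchia (2021). The approximate loss (4), the moments in Appendix A.1 and the cubic (7) are due to these authors. Cioba et al. also give a symmetry argument for uniform allocation at a fixed number of tasks. However, it yields a global minimum only under an additional hypothesis, and Proposition 1 shows that uniform allocation can be suboptimal in that setting.

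Bai et al. (2021) obtain sharp high-probability error bounds for a ridge inner loop, with noiseless tasks of a common size of order $p$ and at least order $p$ tasks. Kong et al. (2020) ask when many small tasks can replace large ones. Al-Shedivat et al. (2021) study label budgets through stability bounds and experiments, and Wang and Wang (2026) characterize the common task sizes that attain minimax rates for tabular foundation models. These studies do not minimize the exact loss over unequal allocations.

Several of our tools have precedents. Concentrating a budget on the most informative experiments is a classical idea in optimal design (Elfving 1952). Reducing a large integer program to a problem on residues is due to Gomory (1965). Our bound on the smallest eigenvalue (Lemma 3) adapts the smoothing arguments of Oliveira (2016) and Mourtada (2022), which concern independent, identically distributed rows. In MAML, the rows within a task are dependent, and their scale varies with the task size.

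## 3 Meta-learning

There are $m$ independent tasks. Task $i$ has a parameter $\theta_i\sim\mathcal N(\theta_0,\frac{\nu^2}{p}I_p)$, with $\nu>0$, and independent data points

$$\mathbf x\sim\mathcal N(0,\lambda_i^2I_p),\qquad y\mid \mathbf x\sim\mathcal N(\theta_i^T\mathbf x,\sigma_i^2).$$

A task of *size* $n_i\ge1$ has $n_i$ training points $(X_i^t,y_i^t)$ and $n_i$ validation points $(X_i^v,y_i^v)$. With inner learning rates $\alpha_i\in\mathbb R$, MAML returns

$$\omega^\star=\arg\min_\omega\sum_{i=1}^m\frac1{2n_i}\Big|y_i^v-X_i^v\Big(\omega+\frac{\alpha_i}{n_i}{X_i^t}^T(y_i^t-X_i^t\omega)\Big)\Big|^2. \tag{1}$$

We assume $\sum_i n_i\ge p$, so that the minimizer is almost surely unique. We set $\lambda_i=1$ to simplify notation, and explain the rescaling for general $\lambda_i$ in Appendix A.1.

Let

$$h(n)=(1-\alpha)^2+\alpha^2\frac{p+1}{n}.$$

Marking meta-testing quantities by a tilde, the average test loss is exactly (Cioba et al. 2022, appendix)

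$$\overline{\mathcal L}^{test}=\frac{\tilde\sigma^2}{2}\Big(1+\frac{\tilde\alpha^2p}{\tilde n}\Big)+\frac{\tilde h}{2}\big(\nu^2+R\big),\qquad R=\mathbb E|\omega^\star-\theta_0|^2. \tag{2}$$

Since $\tilde h>0$, minimizing the test loss is equivalent to minimizing the *risk* $R$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 4 The data allocation problem

An allocation of an even budget $b$ is a vector $\mathbf n=(n_1,\dots,n_m)$ of positive integers, of any length, with $2\sum_i n_i=b$. We study

$$R^\star(b)=\min_{m,\ \mathbf n}R(\mathbf n). \tag{3}$$

Cioba et al. approximate $R$ by

$$R_0=p\,\frac{\sum_i v_i}{(\sum_i h_i)^2}, \tag{4}$$

where $h_i$ and $v_i$ are the values for task $i$ of $h$ and of

$$v(n)=\frac{\sigma^2}{n}\Big[h(n)+\frac{\alpha^2}{n}\big((n+1)g_1+pg_2\big)\Big]+\frac{\nu^2}{np}\big[(n+1)g_3+pg_4\big]. \tag{5}$$

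The polynomials $g_1,\dots,g_4$ are listed in Appendix A.1.

By Cauchy–Schwarz, $1/R_0\le p^{-1}\sum_i h_i^2/v_i$. This does not settle (3), because the approximation assumes that the Hessian of (1) is close to its mean. A single task of size one contributes a curvature of order $\alpha^2p^2$ in one direction, and can violate that assumption. Our first theorem shows that the inequality nevertheless survives for the exact risk.

**Theorem 1.** *For any dimension, learning rates and noise levels, and any allocation with $\sum_i n_i\ge p$,*

$$\frac1R\le\frac1p\sum_{i=1}^m\frac{h_i^2}{v_i}+\frac{C}{\nu^2}.$$

*Proof.* See Appendix A.3. We bound the leverage of each task by its contribution to the risk, conditionally on all other tasks. ∎

The second theorem gives a condition under which (4) is accurate.

**Theorem 2.** *For any dimension, learning rates and noise levels, let*

$$\eta=\frac{\max_i\,h_i\max(1,p/n_i)}{\sum_i h_i}.$$

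*If $\eta\le c$, then $|R/R_0-1|\le C\eta$.*

*Proof.* See Appendix A.4. ∎

For identical tasks of equal size, $\eta=\max(1/m,2p/b)$.

## 5 Solution of the data allocation problem

In this section tasks are homogeneous: $\sigma_i=\sigma$ and $\alpha_i=\alpha$.

### 5.1 Global optimality of uniform allocation

Define

$$F(n)=\frac{n\,v(n)}{h(n)^2},\qquad F^\star=\min_{n\ge1}F(n),\qquad b_0=\frac{2pF^\star}{\nu^2}.$$

Lemma 1 gives $F(n)\ge\nu^2\max(1,n/p)$, so the minimum is attained at some integer $n^\star$. The *uniform allocation* has $\lfloor b/(2n^\star)\rfloor$ tasks of size $n^\star$, with any remainder added to one of them. We also define

$$d(n)=v(n)-2v(n^\star)\frac{h(n)}{h(n^\star)}+v(n^\star)\frac n{n^\star}.$$

The following theorem is our main result.

**Theorem 3.** *Let $p\ge1$, $\alpha\in\mathbb R$, $\sigma\ge0$ and $\nu>0$ be arbitrary, and let $b\ge Cb_0$.*

*(a) The optimum over all allocations satisfies*

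$$\Big|\frac{R^\star(b)}{2pF^\star/b}-1\Big|\le C\frac{b_0}{b},$$

*and the risk of the uniform allocation satisfies the same bound.*

*(b) For $\varepsilon\ge0$, every allocation with $R(\mathbf n)\le(1+\varepsilon)R^\star(b)$ satisfies*

$$\sum_i 2n_i\Big(1-\frac{F^\star}{F(n_i)}\Big)\le\varepsilon b+Cb_0.$$

*(c) Suppose $n^\star$ is unique. There is $b_1=b_1(p,\alpha,\sigma,\nu)$ such that the following holds for $b\ge b_1$. In every optimal allocation, the sizes different from $n^\star$ form a multiset $\mathcal E$ that minimizes $\sum_{n\in\mathcal E}d(n)$ subject to $\sum_{n\in\mathcal E}n\equiv b/2\pmod{n^\star}$. In particular, if $2n^\star$ divides $b$, the uniform allocation is the unique minimizer of the exact test loss.*

*Proof.* See Appendix B.1. ∎

The condition on $b$ excludes only budgets for which no allocation estimates $\theta_0$ accurately: if $2p\le b\le Cb_0$, then Theorem 1 gives $R\ge c\nu^2$.

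For given $p,\sigma,\nu$, the minimizer $n^\star$ is unique for all but countably many $\alpha$. Indeed, for $n\ne n'$, the difference $F(n)-F(n')$ is a rational function of $\alpha$. It does not vanish at $\alpha=0$, where $F(n)=\sigma^2+\nu^2(n+p+1)/p$ and $n^\star=1$.

Theorem 3 is not a consequence of symmetry. It needs the freedom to choose the number of tasks.

**Proposition 1.** *There are $p$, $n$ and $\alpha\in(0,1)$ such that, for $\sigma=0$ and all large $m$, the risk of $m$ tasks of size $n$ exceeds $1.1$ times the risk of another allocation with the same budget and the same number of tasks.*

*Proof.* See Appendix B.3. ∎

### 5.2 The optimal number of data points per task

Write $s=\sigma^2/\nu^2$ and $\beta=1-\alpha$. The behaviour of $n^\star$ is decided by the polynomial $Q(x)=Q_0+Q_1x+Q_2x^2$, where

$$\begin{aligned}Q_0&=2\alpha^2\big[2\alpha^2-1+s(2\alpha-1)\big],\\ Q_1&=\beta^2\big[5\alpha^2+2\alpha-1-s(\alpha^2-4\alpha+1)\big],\\ Q_2&=\beta^4.\end{aligned} \tag{6}$$

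We also use the cubic of Cioba et al.,

$$P(x)=\beta^6x^3+3\alpha^2\beta^4x^2+2\alpha^3\beta^2\big[2+3\alpha+s(2-\alpha)\big]x+\alpha^2Q_0. \tag{7}$$

**Theorem 4.** *Fix $\alpha\ne0$ and $s\ge0$, and let $p\to\infty$. Then $b_0=\Theta(p)$, and every minimizer $n^\star$ of $F$ behaves as follows.*

*(i) If $Q$ has a positive root, then $n^\star/p\to x^\star>0$, where $x^\star$ is the largest real root of $P$.*

*(ii) Otherwise, let $Q_{k-1}$ be the first nonzero coefficient among $Q_0,Q_1,Q_2$. Then*

$$n^\star\sim\Big[\frac{(1+s)\alpha^4}{k\,Q_{k-1}}\Big]^{\frac1{k+1}}p^{\frac k{k+1}}.$$

*Suppose further that $b/p^{7/4}\to\infty$. If $Q$ takes a negative value on $(0,\infty)$, it suffices that $b/p\to\infty$. Then, for every $\delta>0$, every solution of (3) spends a fraction $1-o(1)$ of the budget on tasks with $|n_i/n^\star-1|\le\delta$.*

*Proof.* See Appendix B.2. ∎

The budgets $b=\Theta(p^2)$ of Cioba et al. are covered in all cases. For $0<\alpha\le2$, the theorem gives a single transition, at

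$$\alpha_c=\frac{\sqrt{s^2+2s+2}-s}{2}\in\Big(\frac12,\frac1{\sqrt2}\Big].$$

| Learning rate | Order of the optimal task size |
|---|---|
| $0<\alpha<\alpha_c$ | $p$ |
| $\alpha=\alpha_c$ | $p^{2/3}$ |
| $\alpha_c<\alpha\le2$ | $p^{1/2}$ |

To check this, note that $Q_0$ has the sign of $\alpha-\alpha_c$, and that

$$2\alpha^2Q_1=\beta^2Q_0+2\alpha^3\beta^2\big[2+3\alpha+s(2-\alpha)\big].$$

Hence $Q_1\ge0$ for $\alpha_c\le\alpha\le2$, with strict inequality at $\alpha_c$.

For example, at $\alpha=1$ we obtain $n^\star\sim\sqrt{p/2}$ at every noise level. The exponent $3/4$ occurs at $\alpha=-1$, $s=1/3$.

## 6 Easy vs hard tasks

We call a task harder if its labels are noisier.

### 6.1 Separate training

From an expansion at small $\alpha$, Cioba et al. found that harder tasks should be larger. We determine the range of this rule in the linear phase.

**Proposition 2.** *Let $\alpha_0\approx0.285$ be the unique root in $(0,1/2)$ of*

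$$T(\alpha)=1-15\alpha^2+12\alpha^3-12\alpha^4+12\alpha^5-4\alpha^6.$$

*Then $\partial x^\star/\partial s>0$ for $0<\alpha<\alpha_0$, and $\partial x^\star/\partial s<0$ for $\alpha_0<\alpha<\alpha_c$.*

*Proof.* See Appendix B.3. ∎

### 6.2 Joint training

In image classification, Cioba et al. observed a small gain from giving more data to easy tasks. The corresponding design in the linear model behaves differently.

**Proposition 3.** *Consider $k$ easy tasks of size $n_e$ and $k$ hard tasks of size $n_h$, with $\sigma_e<\sigma_h$ and any common learning rate. Fix $p$ and $n_e+n_h$. For all large $k$, every choice that minimizes the exact risk has $n_h\ge n_e$.*

*Proof.* See Appendix B.3. ∎

## 7 Discussion

For homogeneous tasks, the search over all allocations reduces to minimizing one explicit function of one integer. The resulting task size is proportional to the dimension at small learning rates, but can be much smaller at larger ones. The size of tasks and the inner learning rate should therefore be chosen together.

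Like the theory of Cioba et al., our results concern one gradient step, isotropic Gaussian data and an equal split between training and validation. We did not optimize the absolute constants or make $b_1$ explicit. Proposition 3 does not contradict the image experiments. It suggests that their explanation lies outside the linear model.

## References

- Al-Shedivat, M.; Li, L.; Xing, E.; and Talwalkar, A. 2021. On data efficiency of meta-learning. *AISTATS*.
- Bai, Y.; Chen, M.; Zhou, P.; Zhao, T.; Lee, J. D.; Kakade, S.; Wang, H.; and Xiong, C. 2021. How important is the train-validation split in meta-learning? *ICML*.
- Bernacchia, A. 2021. Meta-learning with negative learning rates. *ICLR*.
- Carbery, A.; and Wright, J. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Cioba, A.; Bromberg, M.; Wang, Q.; Niyogi, R.; Batzolis, G.; Garcia, J.; Shiu, D.; and Bernacchia, A. 2022. How to distribute data across tasks for meta-learning? *AAAI*. arXiv:2103.08463.
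- Elfving, G. 1952. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Gomory, R. E. 1965. On the relation between integer and noninteger solutions to linear programs. *PNAS* 53.
- Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kong, W.; Somani, R.; Song, Z.; Kakade, S.; and Oh, S. 2020. Meta-learning for mixed linear regression. *ICML*.
- Mourtada, J. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50.
- Oliveira, R. I. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y.; and Wang, J. 2026. Understanding tabular foundation models via operator learning. arXiv:2612.44279.

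## Appendix A. Bounds on the average test loss

### A.1 Definition of the risk

For one task, dropping the index, let

$$S=\tfrac1n{X^t}^TX^t,\qquad V=\tfrac1n{X^v}^TX^v,\qquad A=I-\alpha S,$$

$$H=AVA,\qquad G=\frac{\nu^2}{p}H^2+\frac{\sigma^2}{n}H+\frac{\sigma^2\alpha^2}{n}AVSVA.$$

Put $r=\min(n,p)$ and $t=p/r$. Almost surely $H$ has rank $r$, and the range of $G$ lies in that of $H$. Moreover,

$$H^2\preceq\frac p{\nu^2}G. \tag{8}$$

Write $\mathbf H=\sum_iH_i$ and $\mathbf G=\sum_iG_i$. The $A_i$ are almost surely invertible. Given them, the rows of the matrices $X_i^vA_i$ are independent nondegenerate Gaussian vectors. Hence $K=\mathbf H^{-1}$ exists almost surely when $\sum_in_i\ge p$.

Denoting label noise by $z$, the normal equations of (1) give

$$\omega^\star-\theta_0=K\sum_i\Big[H_i(\theta_i-\theta_0)+\frac1{n_i}A_i{X_i^v}^Tz_i^v-\frac{\alpha_i}{n_i}A_iV_i{X_i^t}^Tz_i^t\Big].$$

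Given the inputs, the summands are independent and centred, with covariances $G_i$. Therefore

$$R=\mathbb E\operatorname{Tr}(K\mathbf GK). \tag{9}$$

The law of $(H,G)$ is invariant under orthogonal conjugation. Thus the expectations of $H$, $G$, $H^2$ and $G^2$ are multiples of $I$. The orthogonal projection $\Pi$ onto the range of $H$ has expectation $(r/p)I$.

For a fixed symmetric $M$, we have $\mathbb E[VMV]=\frac1n[(n+1)M+\operatorname{Tr}(M)I]$. This gives $\mathbb EH=hI$ and $\mathbb EG=vI$, where $v$ is given by (5) with

$$\begin{aligned}
g_1&=p^{-1}\mathbb E\operatorname{Tr}(A^2S)=1-2\alpha\mu_2+\alpha^2\mu_3,\\
g_2&=p^{-2}\mathbb E[\operatorname{Tr}A^2\operatorname{Tr}S]=1-2\alpha\mu_{11}+\alpha^2\mu_{21},\\
g_3&=p^{-1}\mathbb E\operatorname{Tr}A^4=1-4\alpha+6\alpha^2\mu_2-4\alpha^3\mu_3+\alpha^4\mu_4,\\
g_4&=p^{-2}\mathbb E(\operatorname{Tr}A^2)^2=1-4\alpha+\alpha^2(2\mu_2+4\mu_{11})-4\alpha^3\mu_{21}+\alpha^4\mu_{22}.
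\end{aligned}$$

The Wishart moments $\mu_j=p^{-1}\mathbb E\operatorname{Tr}S^j$ and $\mu_{jl}=p^{-2}\mathbb E[\operatorname{Tr}S^j\operatorname{Tr}S^l]$ are (Cioba et al. 2022, Lemma 1)

$$\begin{aligned}
&\mu_2=1+\frac{p+1}n,\qquad\mu_3=1+\frac{3(p+1)}n+\frac{p^2+3p+4}{n^2},\\
&\mu_4=1+\frac{6(p+1)}n+\frac{6p^2+17p+21}{n^2}+\frac{p^3+6p^2+21p+20}{n^3},\\
&\mu_{11}=1+\frac2{np},\qquad\mu_{21}=\mu_2\Big(1+\frac4{np}\Big),\qquad\mu_{22}=\mu_2^2+\frac{8n^2+8p^2+20(n+1)(p+1)}{n^3p}.
\end{aligned}$$

For general $\lambda$, replace $(\alpha,\sigma)$ by $(\lambda^2\alpha,\sigma/\lambda)$, then multiply $H,h$ by $\lambda^2$ and $G,v$ by $\lambda^4$. This preserves (8), (10) and Lemma 2. The proofs of Theorems 1 and 2 therefore apply to arbitrary $\lambda_i>0$.

### A.2 Estimates for one task

We write $\|\cdot\|$ for the operator norm. For a nonnegative random variable, $Z\lesssim a$ means that $(\mathbb EZ^q)^{1/q}\le C_qa$ for every $q\ge1$, where $C_q$ depends only on $q$. By Hölder's inequality, such bounds can be multiplied. We use three standard facts.

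- **(G1)** If $X$ is an $n\times p$ standard Gaussian matrix, then $\|X^TX/n-I\|\lesssim\sqrt{p/n}+p/n$. For a fixed matrix $M$, $\|XM\|\lesssim\sqrt n\|M\|+\|M\|_F$ (Vershynin 2018).
- **(G2)** Let $Z$ be a nonzero, nonnegative polynomial of degree at most 24 in Gaussian variables. Then $Z\lesssim\mathbb EZ$ (Janson 1997), and $\Pr(Z\le\varepsilon\,\mathbb EZ)\le C\varepsilon^{1/24}$ (Carbery and Wright 2001).
- **(G3)** $\Pr(\chi^2_k\le\varepsilon k)\le(e\varepsilon)^{k/2}$ and $\Pr(|\chi_k^2-k|\ge y)\le2e^{-c\min(y^2/k,\,y)}$.

**Lemma 1.** *Let $\bar v=\nu^2h^2/r+\sigma^2h(1+\alpha^2t)/n$. Then $v\ge\nu^2h^2/r$ and $c\bar v\le v\le C\bar v$. Moreover,*

$$\|H\|\lesssim th,\qquad\|G\|\lesssim tv,\qquad\mathbb EH^2\preceq Cth^2I,\qquad\mathbb EG^2\preceq Ctv^2I. \tag{10}$$

*Finally, $v(n')\le Cv(n)$ whenever $n'\ge n$.*

*Proof.* By (G1), $\|S\|\lesssim t$ and

$$\|A\|\lesssim|1-\alpha|+|\alpha|\sqrt{tp/n}\le2\sqrt{th}.$$

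By (G2), $\|A\|_F^2\lesssim ph$ and $\operatorname{Tr}S\lesssim p$. Let $B=X^vA/\sqrt n$. Applying (G1) conditionally on $X^t$ gives

$$\|H\|=\|B\|^2\lesssim th,\qquad\|X^vS{X^v}^T/n\|\lesssim t.$$

Since $AVSVA=B^T(X^vS{X^v}^T/n)B$, it follows that $\|G\|\lesssim t\bar v$. Hence $v\le(r/p)\mathbb E\|G\|\le C\bar v$.

For the lower bound, $\operatorname{Tr}H^2\ge(\operatorname{Tr}H)^2/r$ and Jensen's inequality give

$$v\ge\frac{\nu^2h^2}r+\frac{\sigma^2h}n+\frac{\sigma^2\alpha^2}{n^2}(ng_1+pg_2).$$

Both $g_1$ and $g_2$ are nonnegative. It suffices to show that $ng_1+pg_2\ge ch\max(n,p)=chnt$.

By (G2), each of $\operatorname{Tr}A^2$ and $\operatorname{Tr}S$ exceeds $c$ times its mean with probability at least $3/4$. Thus $g_2\ge ch$, which settles the case $n<p$. If $n\ge p$, put $a=(p+1)/n\le2$. Since $\mu_3\ge1+3a+a^2$,

$$g_1\ge(\beta-\alpha a)^2+\alpha^2a,\qquad h\le2(\beta-\alpha a)^2+2\alpha^2a^2+\alpha^2a\le5g_1.$$

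This proves $v\ge c\bar v$, and so $\|G\|\lesssim tv$. The last two bounds in (10) follow from the first two, from isotropy, and from the rank being at most $r$. The final claim holds because $\bar v$ is nonincreasing in $n$. ∎

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for every unit vector $u$ and every $0\le q\le c_0r$,*

$$\mathbb E\,(u^THu/h)^{-q}\le C^q.$$

*Proof.* Let $Z=|Au|^2/h$. We first show that

$$\Pr(Z\le\varepsilon)\le(C\varepsilon)^{cr}\quad\text{for all }\varepsilon>0. \tag{11}$$

For $p=1$ this follows from (G2). Let $p\ge2$. By enlarging $C$, we may assume $\varepsilon\le1/64$. Decomposing $Au$ along $u$ and $u^\perp$ gives

$$hZ=(1-\alpha U/n)^2+\alpha^2UU'/n^2,$$

with independent $U\sim\chi^2_n$ and $U'\sim\chi^2_{p-1}$.

Suppose first that $\alpha^2(p+1)/n\ge h\sqrt\varepsilon$. Then $Z\le\varepsilon$ implies $\frac Un\cdot\frac{U'}{p-1}\le3\sqrt\varepsilon$, so one of these factors is at most $2\varepsilon^{1/4}$. Since $n$ and $p-1$ are both at least $r/2$, (G3) gives (11).

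Otherwise, $(1-\alpha)^2\ge7h/8$ and $|\alpha|\le\varepsilon^{1/4}\sqrt{hn/p}$. The event $Z\le\varepsilon$ implies $|1-\alpha U/n|\le\sqrt h/8$, hence $|\alpha||U/n-1|\ge\sqrt h/2$. Therefore

$$|U-n|\ge y\sqrt{np},\qquad y=\tfrac12\varepsilon^{-1/4}\ge1.$$

By (G3), this has probability at most $2e^{-cyr}\le2y^{-cr}$, which again gives (11).

The variable $W=u^THu/h$ is distributed as $Z\chi_n^2/n$. If $W\le\varepsilon$, one of the two factors is at most $\sqrt\varepsilon$. Hence $\Pr(W\le\varepsilon)\le(C\varepsilon)^{2c_0r}$ for some absolute $c_0>0$. Integrating this tail gives $\mathbb EW^{-c_0r}\le2C^{c_0r}$. The factor 2 can be absorbed in $C$, and Jensen's inequality covers smaller $q$. ∎

### A.3 Arbitrary allocations: proof of Theorem 1

We may assume $R<\infty$. Let $R_i=\mathbb E\operatorname{Tr}(KG_iK)$, so that $R=\sum_iR_i$.

Fix $i$ and condition on the other tasks. We drop the index $i$, and write $\mathbb E'$ for the conditional expectation. The matrix $M=\mathbf H-H$ is now fixed and positive semidefinite. Let $u$ run over an orthonormal eigenbasis of $M$, with eigenvalues $\kappa_u\ge0$. Since $K(M+H)=I$,

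$$u=\kappa_uKu+KHu. \tag{12}$$

Define

$$\rho_u=\mathbb E'[u^TKGKu],\qquad\ell_u=\mathbb E'[u^THKu],\qquad e_u=\mathbb E'[u^TGKHu],$$

and $\rho=\sum_u\rho_u$, which is finite almost surely. By (8),

$$\mathbb E'|HKu|^2\le\frac{p\rho_u}{\nu^2},\qquad\mathbb E'\|KH\|_F^2\le\frac{p\rho}{\nu^2}. \tag{13}$$

In particular, all the expectations above exist.

Multiply (12) by $u^TH$ and average. Since $HKH\succeq0$, we obtain

$$\kappa_u\ell_u\le h.$$

Next multiply (12) by $u^TG$ and average. Cauchy–Schwarz gives

$$v=\kappa_u\mathbb E'[u^TGKu]+e_u\le\kappa_u\sqrt{v\rho_u}+e_u.$$

If $\ell_u>0$, multiply the second inequality by $\ell_u/v$ and use the first. This eliminates the unknown eigenvalue:

$$\ell_u\le h\sqrt{\rho_u/v}+|\ell_ue_u|/v. \tag{14}$$

If $\ell_u\le0$, then (14) holds trivially.

We now bound the last term. Since $\ell_u=\mathbb E'[(\Pi u)^THKu]$ and $\mathbb E'|\Pi u|^2=r/p$, (13) gives

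$$\sum_u\ell_u^2\le r\rho/\nu^2.$$

Also $e_u^2\le\mathbb E'|Gu|^2\;\mathbb E'|KHu|^2$, so (10) and (13) give

$$\sum_ue_u^2\le Ctv^2p\rho/\nu^2.$$

Since $rt=p$, Cauchy–Schwarz yields $\sum_u|\ell_ue_u|/v\le Cp\rho/\nu^2$. Summing (14) over $u$,

$$\mathbb E'\operatorname{Tr}(HK)\le h\sqrt{p\rho/v}+Cp\rho/\nu^2.$$

Average over the other tasks, using Jensen's inequality, and sum over $i$. The left sides add up to $\mathbb E\operatorname{Tr}(\mathbf HK)=p$. With $J=\sum_ih_i^2/v_i$, we obtain

$$p\le\sum_ih_i\sqrt{pR_i/v_i}+CpR/\nu^2\le\sqrt{pJR}+CpR/\nu^2.$$

For $a,a'\ge0$, the inequality $1\le a+a'$ implies $1\le a^2+2a'$. Hence $1\le JR/p+2CR/\nu^2$, which is the claim. ∎

### A.4 Balanced allocations: proof of Theorem 2

Put $\pi_i=h_i/\sum_jh_j$, so that $\eta=\max_it_i\pi_i$. Summing $\pi_i\le\eta r_i/p$ shows that $\eta\le1$ implies $\sum_in_i\ge p$. Let

$$\hat H=\frac{\mathbf H}{\sum_ih_i},\qquad\hat G=\frac{\mathbf G}{\sum_iv_i}.$$

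**Lemma 3.** *If $\eta\le c$, then $\mathbb E\|\hat H^{-1}\|^8\le C$.*

*Proof.* Take $q=32p$. Then $q\pi_i\le32\eta r_i\le c_0r_i$ when $c$ is small enough. For a fixed unit vector $u$, the weighted AM–GM inequality, independence and Lemma 2 give

$$\mathbb E(u^T\hat Hu)^{-q}\le\prod_i\mathbb E(u^TH_iu/h_i)^{-q\pi_i}\le C^q. \tag{15}$$

This proves the lemma for $p=1$.

For $p\ge2$, let $\lambda_{\min}$ be the smallest eigenvalue of $\hat H$, with unit eigenvector $w$. Put $\bar\lambda=\operatorname{Tr}\hat H/p$ and $\delta=(\lambda_{\min}/\bar\lambda)^{1/2}\le1$. The sphere has a $\delta$-net of size at most $(3/\delta)^p$. Therefore the cap $\{u:|u-w|\le\delta\}$ has normalized measure at least $(\delta/3)^p\ge(\delta/3)^q$.

On this cap, the component of $u$ orthogonal to $w$ has norm at most $\delta$ and, given its norm, a uniform direction. The mean of $u^T\hat Hu$ over the cap is thus at most

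$$\lambda_{\min}+\delta^2\frac{\operatorname{Tr}\hat H}{p-1}\le3\lambda_{\min}.$$

By Jensen's inequality on the cap, the integral over the sphere satisfies

$$\int(u^T\hat Hu)^{-q}\,du\ge(\delta/3)^q(3\lambda_{\min})^{-q}=\big(81\lambda_{\min}\bar\lambda\big)^{-q/2}.$$

Take expectations and use (15). Since $q/2\ge16$, we obtain $\mathbb E(\lambda_{\min}\bar\lambda)^{-16}\le C$. By (G2), $\mathbb E\bar\lambda^{16}\le C$. Cauchy–Schwarz completes the proof. ∎

Write $\Delta=\hat H-I=\sum_iY_i$, where $Y_i=(H_i-h_iI)/\sum_jh_j$. The $Y_i$ are independent and centred. By (10) and (G2),

$$\|Y_i\|\lesssim\eta,\qquad\mathbb EY_i^2\preceq C\eta\pi_iI,\qquad\operatorname{Tr}G_i\lesssim pv_i.$$

By independence,

$$|\mathbb E\operatorname{Tr}(\Delta G_i)|=|\mathbb E\operatorname{Tr}(Y_iG_i)|\le C\eta pv_i,$$

$$\mathbb E\operatorname{Tr}(\Delta^2G_i)=v_i\sum_{j\ne i}\mathbb E\operatorname{Tr}Y_j^2+\mathbb E\operatorname{Tr}(Y_i^2G_i)\le C\eta pv_i.$$

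Thus $|\mathbb E\operatorname{Tr}(\Delta\hat G)|\le C\eta p$. The variable $\operatorname{Tr}(\Delta^2\hat G)$ is a nonnegative polynomial of degree at most 24 in the inputs, so (G2) gives $\operatorname{Tr}(\Delta^2\hat G)\lesssim\eta p$.

By (9), $R/R_0=p^{-1}\mathbb E\operatorname{Tr}(\hat H^{-2}\hat G)$. We use the identity

$$\hat H^{-2}=I-2\Delta+\Delta^2\Psi,\qquad\Psi=2\hat H^{-1}+\hat H^{-2}.$$

Since $\Delta$ and $\Psi$ commute, $0\preceq\Delta^2\Psi\preceq\|\Psi\|\Delta^2$. Lemma 3 gives $\mathbb E\|\Psi\|^2\le C$. Using $\mathbb E\hat G=I$ and Cauchy–Schwarz,

$$|R/R_0-1|\le C\eta+p^{-1}\mathbb E\big[\|\Psi\|\operatorname{Tr}(\Delta^2\hat G)\big]\le C\eta.$$

This proves Theorem 2. ∎

## Appendix B. Optimal allocation in mixed linear regression

### B.1 Proof of Theorem 3

In this subsection, $h$, $v$ and $t$ without arguments are evaluated at $n^\star$.

**(a)** Since $h(n)^2/v(n)=n/F(n)$, Theorem 1 gives, for every allocation,

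$$\frac{\nu^2}{R(\mathbf n)}\le\frac1{b_0}\sum_i2n_i\frac{F^\star}{F(n_i)}+C\le\frac b{b_0}+C. \tag{16}$$

Hence $R^\star(b)\ge(2pF^\star/b)(1-Cb_0/b)$.

Now consider the uniform allocation, with $m=\lfloor b/(2n^\star)\rfloor$. Lemma 1 gives $b_0\ge2n^\star t$. For $b\ge4b_0$, it follows that $m-1\ge tb/(2b_0)$.

The enlarged task has a size $n'\ge n^\star$, so $h(n')\le h$, $t(n')\le t$ and $v(n')\le Cv$. Therefore $\eta\le t/(m-1)\le2b_0/b$, and

$$R_0\le\frac{p(m+C)v}{(m-1)^2h^2}\le\frac{pF^\star}{n^\star(m+1)}\Big(1+\frac Cm\Big)\le\frac{2pF^\star}b\Big(1+C\frac{b_0}b\Big).$$

Theorem 2 gives the same upper bound for $R$, which proves (a).

**(b)** By (a), $\nu^2/R(\mathbf n)\ge(1-\varepsilon)b/b_0-C$. Substitute this into the first inequality of (16) and rearrange.

**(c)** Since $n^\star$ is unique and $F(n)\to\infty$, we have

$$\gamma=\min_{n\ne n^\star}\big(1-F^\star/F(n)\big)>0.$$

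By (b), the sizes different from $n^\star$ in an optimal allocation sum to at most $Cb_0/\gamma$. Their multiset therefore belongs to a finite family that does not depend on $b$.

For a fixed multiset $\mathcal E$, let $R(k,\mathcal E)$ be the risk of $k$ tasks of size $n^\star$ together with tasks of the sizes in $\mathcal E$. We claim that

$$\lim_{k\to\infty}k^2\big[R(k,\mathcal E)-R(k,\emptyset)\big]=\frac p{h^2}\sum_{n\in\mathcal E}\Big[v(n)-\frac{2v}hh(n)\Big]. \tag{17}$$

Let $\mathbf H_0,\mathbf G_0$ be the sums over the $k$ tasks, and $\mathbf H_{\mathcal E},\mathbf G_{\mathcal E}$ the sums over the others. Put $K_0=\mathbf H_0^{-1}$ and $K_1=(\mathbf H_0+\mathbf H_{\mathcal E})^{-1}$. Since $K_1-K_0=-K_1\mathbf H_{\mathcal E}K_0$, equation (9) gives

$$R(k,\mathcal E)-R(k,\emptyset)=\mathbb E\operatorname{Tr}\Big[K_1^2\mathbf G_{\mathcal E}-\big(K_1^2\mathbf H_{\mathcal E}K_0+K_1\mathbf H_{\mathcal E}K_0^2\big)\mathbf G_0\Big].$$

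By the law of large numbers, almost surely $kK_0\to I/h$, $kK_1\to I/h$ and $\mathbf G_0/k\to vI$. We have $\|kK_1\|\le\|kK_0\|$, and Lemma 3 bounds the latter in $L^8$ for large $k$. The matrices $\mathbf H_{\mathcal E}$, $\mathbf G_{\mathcal E}$ and $\mathbf G_0/k$ have bounded moments of every order. Thus $k^2$ times the trace is bounded in $L^2$, so we may pass to the limit in the expectation. This proves (17).

Next, $d(n^\star)=0$, while for $n\ne n^\star$ the AM–GM inequality gives

$$d(n)\ge2\sqrt{\frac{v(n)\,v\,n}{n^\star}}-\frac{2v}hh(n)=\frac{2v}hh(n)\Big(\sqrt{F(n)/F^\star}-1\Big)>0.$$

Also $d(n)\to\infty$, because $h(n)$ is bounded. Hence the minimization in (c) has a solution $\mathcal E'$ for each residue. Fix one for each.

Let $\mathcal E$ be a member of the finite family that is not a solution for its residue. Add copies of $n^\star$ to $\mathcal E$ or to $\mathcal E'$ until their totals agree, which does not change the sums of $d$. By (17),

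$$k^2\big[R(k,\mathcal E)-R(k,\mathcal E')\big]\to\frac p{h^2}\Big[\sum_{n\in\mathcal E}d(n)-\sum_{n\in\mathcal E'}d(n)\Big]>0.$$

The two allocations have the same budget, so $\mathcal E$ does not occur in an optimum at large budgets. Since the family is finite, one threshold $b_1$ suffices. For residue zero, the only solution without the size $n^\star$ is the empty multiset. ∎

### B.2 Proof of Theorem 4

In this subsection, implied constants may depend on $\alpha$ and $s$. Let

$$D(x)=\alpha^2+\beta^2x,\qquad f(x)=\frac{xQ(x)}{D(x)^2}.$$

**Lemma 4.** *For fixed $\alpha\ne0$, $s$ and $L$, uniformly over $1\le n\le Lp$,*

$$\frac{F(n)}{\nu^2}=2(1+s)+f\Big(\frac np\Big)+\frac{1+s}n+O\Big(\frac1p\Big).$$

*Proof.* Put $x=n/p$. By (5),

$$\frac{x^2nv}{\nu^2}=s\Big[x^2h+\alpha^2\Big(1+\frac1n\Big)x^2g_1+\alpha^2xg_2\Big]+\Big(1+\frac1n\Big)x^3g_3+x^2g_4.$$

The moment formulas of Appendix A.1 give the following identities, each with a uniform error $O(1/p)$:

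$$\begin{aligned}
&xh=D,\qquad xg_2=D,\qquad x^2g_4=D^2,\\
&x^2g_1=\beta^2x^2+(3\alpha^2-2\alpha)x+\alpha^2,\\
&x^3g_3=\beta^4x^3+6\alpha^2\beta^2x^2+(6\alpha^4-4\alpha^3)x+\alpha^4.
\end{aligned}$$

Substituting, and using $x/n=1/p$,

$$\frac{x^2nv}{\nu^2}=2(1+s)D^2+xQ(x)+\frac{(1+s)\alpha^4}n+O\Big(\frac1p\Big).$$

Divide by $(xh)^2=D^2+O(1/p)$. The result follows from $D\ge\alpha^2$ and $\alpha^4/D^2=1+O(x)$. ∎

Taking $n=\lceil\sqrt p\rceil$ shows that $1\le F^\star/\nu^2\le2(1+s)+o(1)$. Hence $b_0=\Theta(p)$. Choose $L=2s+4$. Since $F(n)\ge\nu^2n/p$, every $n>Lp$ has $F(n)-F^\star\ge\nu^2$ for large $p$.

Let $\bar n$ denote the asymptotic value of $n^\star$ claimed in the theorem. We will find $\gamma_p\in[p^{-3/4},1]$ such that, for each $\delta>0$, some $c_\delta>0$ and all large $p$,

$$|n/\bar n-1|>\delta\quad\Longrightarrow\quad F(n)-F^\star\ge c_\delta\nu^2\gamma_p. \tag{18}$$

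By the previous paragraph, it suffices to consider $n\le Lp$.

**Case (i).** Here $\beta\ne0$, because $Q\equiv2(1+s)$ at $\alpha=1$. Thus $f(x)\to\infty$. Since $f$ vanishes both at $0$ and at a positive point, its minimum over $[0,\infty)$ is attained at a positive point.

Differentiation gives $f'=P/D^3$. The cubic $P$ is strictly convex on $(0,\infty)$, so it can pass from negative to positive there only at its largest root. Hence $x^\star$ is the only positive minimizer of $f$. Taking $n=\lceil x^\star p\rceil$ in Lemma 4,

$$F^\star/\nu^2\le2(1+s)+f(x^\star)+O(1/p).$$

If $Q$ takes a negative value on $(0,\infty)$, then $f(x^\star)<0=f(0)$. Compactness and Lemma 4 give (18) with $\gamma_p=1$.

Otherwise $Q(x)=\beta^4(x-x^\star)^2$ and $f(x^\star)=0$. For $x=n/p\le L$ with $|x/x^\star-1|>\delta$, we have $f(x)\ge c_\delta x$. Therefore

$$f(x)+\frac{1+s}n\ge2\sqrt{c_\delta/p},$$

and (18) holds with $\gamma_p=p^{-1/2}$.

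**Case (ii).** Now $Q>0$ on $(0,\infty)$, so $Q_{k-1}>0$. We have $f(x)=\alpha^{-4}Q_{k-1}x^k(1+O(x))$ near zero, and $f(x)\ge c'x^k$ on $[0,L]$ for some $c'>0$.

Put $\gamma_p=p^{-k/(k+1)}$ and $z=n\gamma_p$. By Lemma 4, the quantity $[F(n)/\nu^2-2(1+s)]/\gamma_p$ is at least $c'z^k+(1+s)/z-o(1)$, uniformly over $n\le Lp$. On compact subsets of $z>0$, it converges uniformly to

$$\alpha^{-4}Q_{k-1}z^k+\frac{1+s}z.$$

This function is strictly convex, with its minimum at $z^{k+1}=(1+s)\alpha^4/(kQ_{k-1})$. The lower bound excludes very small and very large $z$, and the admissible values of $z$ have spacing $\gamma_p\to0$. This proves (18).

In both cases (18) implies $n^\star/\bar n\to1$. By Theorem 3(b), an optimal allocation spends a fraction $O_\delta(p/(b\gamma_p))$ of its budget on sizes with $|n_i/\bar n-1|>\delta$. This fraction vanishes under the stated conditions on $b$. ∎

### B.3 Proofs of the propositions

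**Proposition 1.** Let $\sigma=0$, $0<\alpha<1$ and $n/p\to x>0$. Put $z=\alpha^2/(\beta^2x)$. The identities in the proof of Lemma 4 give

$$\frac{p\,v(n)}{\nu^2h(n)^2}\to\frac{\beta^2z}{\alpha^2}+\frac{1+6z+(6-4/\alpha)z^2+\beta^2z^3/\alpha^2}{(1+z)^2}.$$

As $\alpha\to1$ with $z$ fixed, the right side tends to $(1+6z+2z^2)/(1+z)^2$. This equals $7/3$ at $z=2$ and $921/441$ at $z=20$, and the ratio of these values exceeds $1.11$. Larger $z$ corresponds to smaller tasks. Hence there are $\alpha<1$, $p$ and $n'<n$ with

$$\frac{v(n)}{h(n)^2}>1.1\,\frac{v(n')}{h(n')^2}.$$

Compare $m$ tasks of size $n$ with $m-1$ tasks of size $n'$ and one task that takes the remaining budget. By Lemma 1, the values of $h$ and $v$ for this last task stay bounded as $m\to\infty$. Both allocations have $\eta=O(1/m)$. By Theorem 2, $mR$ tends to $pv(n)/h(n)^2$ for the first and to $pv(n')/h(n')^2$ for the second. ∎

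**Proposition 2.** For $0<\alpha<\alpha_c$, we have $P(0)<0$ and $P'>0$ on $[0,\infty)$. Moreover,

$$\partial_sP(x)=2\alpha^3\beta^2(2-\alpha)(x-x_\infty),\qquad x_\infty=\frac{\alpha(1-2\alpha)}{\beta^2(2-\alpha)}.$$

By implicit differentiation, $\partial x^\star/\partial s$ has the sign of $x_\infty-x^\star$. For $\alpha\ge1/2$ this is negative. For $\alpha<1/2$ it has the sign of

$$P(x_\infty)=\frac{\alpha^3T(\alpha)}{(2-\alpha)^3}.$$

Finally, $T(0)=1$, $T(1/2)=-27/16$, and $T'(\alpha)=-30\alpha+36\alpha^2-48\alpha^3+60\alpha^4-24\alpha^5<0$ on $(0,1/2]$. ∎

**Proposition 3.** Let $a(n)$ be the coefficient of $\sigma^2$ in (5). With $\tau=1/n$, the moment formulas give $a(n)=\sum_{j=1}^4a_j\tau^j$, where

$$\begin{aligned}
a_1&=\beta^2(1+\alpha^2),& a_2&=\alpha^2(p+1)\big[1+(1-2\alpha)^2\big],\\
a_3&=\alpha^2\big[(2p^2+7p+11)\alpha^2-2(p+3)\alpha\big],& a_4&=\alpha^4(p^2+7p+8).
\end{aligned}$$

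We have $a_2\ge2\alpha^2$. We also have $a_3\ge-\alpha^2$, because $2p^2+7p+11\ge(p+3)^2$. The derivative in $\tau$ is therefore at least $a_1+\alpha^2(4\tau-3\tau^2)$, which is positive on $(0,1]$. Thus $a(n)$ is strictly decreasing in $n$.

Suppose $n_h<n_e$. Exchanging the two sizes leaves $\sum_ih_i$ unchanged and lowers $\sum_iv_i$ by

$$k(\sigma_h^2-\sigma_e^2)\big[a(n_h)-a(n_e)\big]>0.$$

It therefore lowers $R_0$ by a positive fraction that does not depend on $k$. Since $\eta=O(1/k)$, Theorem 2 shows that it also lowers $R$ for large $k$. There are finitely many choices of $(n_e,n_h)$, so one threshold on $k$ suffices. ∎
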